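\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\av}{av}

\begin{document}

\title{Random couplings are asymptotically the worst\\
for convex spin glasses on random regular hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ spins on a random regular hypergraph of fixed
connectivity, with an interaction that satisfies a convexity condition.
The condition covers the $\pm J$ $p$-spin model for even $p$, Bicoloring
for every $p$, graph coloring and independent sets, but not the $p$-spin
model for odd $p$. We prove that, outside an event of probability
$N^{-c(\varepsilon)N}$, no choice of the signs of the couplings raises the
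free energy or the ground state energy by $\varepsilon N$ above its value
for random signs. Thus, for even $p$, the covering radius of a random
regular low-density generator matrix code equals its average distortion
to leading order. For the even $p$-spin model the speed $N\ln N$ of the
free energy bound is optimal. As the factorized Ansatz predicts, the
limiting replicated free energy is the same for every negative number of
replicas, even one that grows as $o(\ln N)$.
\end{abstract}

\maketitle

The statistical mechanics of disordered systems describes a typical
sample, while coding theory and combinatorial optimization often need the
worst one. The distance between the two is a basic question about
frustration. Once the interaction graph is given, can carefully chosen
couplings frustrate the system more than random ones do?

In fully connected models they can. With random signs the maximum of
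$\sum_{i<j}J_{ij}\sigma_i\sigma_j$ is about $0.763\,N^{3/2}$~\cite{MPV}.
If $J$ is a symmetric conference matrix, so that $J^2=(N-1)I$, the maximum
is at most $N^{3/2}/2$.

The worst case has familiar names in combinatorics. For pair interactions
it is the maximum frustration index of the graph, which is also the
covering radius of its cut code~\cite{FRUST}. For sparse $p$-spin
interactions it is the covering radius of a low-density generator matrix
code. Random couplings give the average distortion of the same code.

The replica method suggests that the gap closes on random hypergraphs of
uniform connectivity. Franz, Leone, Ricci-Tersenghi and
Zecchina~\cite{FLRZ} treated the $p$-spin model and Bicoloring on these
hypergraphs with the factorized Ansatz of~\cite{WS}, in which all sites
carry the same distribution of fields. The order parameter is then a
product over groups of replicas, and the logarithm of a moment of the
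partition function $Z$ is linear in the order of the moment. Parisi and
Rizzo~\cite{PR} argued that for the $\pm J$ model on a random regular graph
this linearity survives full replica symmetry breaking and holds for all
negative orders, as had been predicted for the fully connected
model~\cite{DFM}. If so, samples with an atypically small $Z$ are rarer
than any exponential. There are only exponentially many choices of signs,
so a typical graph should admit no bad choice at all.

The rigorous theory of diluted models has mostly addressed typical
samples. Interpolation gives the replica bounds~\cite{FL} and the existence
of limits~\cite{BGT}. Variational formulas are known on regular
graphs~\cite{CP}, and the M\'ezard--Parisi formula has recently been proved
for convex models with Poisson connectivities~\cite{MPF}. These results
come with martingale tail bounds of the form $e^{-c\varepsilon^2N}$, which
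are too weak for a union bound over signs. The sharper large deviation
results of~\cite{LD} concern fully connected Gaussian models. Another route
is to use a local algorithm, which works on every locally tree-like graph.
For pair interactions this gives the leading behavior at large
connectivity, under a hypothesis on the Parisi measure~\cite{AMS}. For even
$p\ge4$, however, local algorithms are known to miss the ground state of
Poisson models of large connectivity~\cite{CGPR}.

Here we prove that the worst couplings and the random ones are equivalent
to leading order, for every fixed connectivity, every temperature and every
interaction that is convex in the sense of Eq.~(\ref{eq:convex}) below. We
obtain more than the replica prediction: the lower tail of $\ln Z$ is at
most $e^{-cN\ln N}$. This speed is optimal for the even $p$-spin model. It
is also enough to defeat an adversary who chooses the hypergraph itself
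inside a random hypergraph of polynomial degree. No assumption is made on
the pattern of replica symmetry breaking.

We now define the models. Fix integers $p,d\ge2$, a finite set $\Omega$ of
spin values, a field $h:\Omega\to\mathbb R$ and a constraint
$W:\Omega^p\to\{0,1\}$. The model is \emph{convex} if $W$ is a finite sum
\begin{equation}
W(s_1,\dots,s_p)=\sum_i w_i\prod_{j=1}^p f_i(s_j),\qquad w_i>0,
\label{eq:convex}
\end{equation}
where the $f_i$ are real functions, nonnegative if $p$ is odd. Let $\Gamma$
be any group of permutations of $\Omega$ such that $h(\gamma s)=h(s)$ and
$W(\gamma s_1,\dots,\gamma s_p)=W(s_1,\dots,s_p)$ for $\gamma\in\Gamma$.

Let $p$ divide $dN$. Each vertex $v\in[N]$ has $d$ half-edges $(v,a)$. The
random hypergraph $G$ is a uniform permutation of the half-edges with all
cycles of length $p$, and its cycles are the hyperedges. This is the usual
configuration model. The couplings are encoded by a \emph{twist}
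$g_x\in\Gamma$ on each half-edge $x=(v,a)$. Writing
$\sigma[x]=g_x\sigma_v$, we set
\begin{equation}
H(\sigma)=\sum_v h(\sigma_v)+\sum_{(x_1,\dots,x_p)\in G}
W(\sigma[x_1],\dots,\sigma[x_p]),\qquad
Z(G,g)=\sum_{\sigma\in\Omega^N}e^{-\beta H(\sigma)} .
\end{equation}

The $p$-spin model with even $p$ has $\Omega=\Gamma=\{\pm1\}$, $h=0$ and
$W=(1+s_1\cdots s_p)/2$. Its couplings are $J_e=-\prod_{x\in e}g_x$. For
Bicoloring, with any $p$, $W$ is the indicator that all spins are equal,
and twists in $\{\pm1\}$ are the literals of not-all-equal SAT. The same
$W$ with $q$ spin values gives $q$-coloring, where $\Gamma$ may be the full
symmetric group. Independent sets correspond to $\Omega=\{0,1\}$,
$W=s_1s_2$, $h(s)=-s$ and trivial $\Gamma$.

\begin{theorem}\label{thm:main}
Fix a convex model, $d\ge2$ and $0<\beta<\infty$. There are numbers
$\phi=\phi(\beta)$ and $e_{gs}$, independent of $\Gamma$, with the following
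properties.

(a) For independent uniform twists, and also for trivial twists,
$N^{-1}\ln Z\to\phi$ and $N^{-1}\min H\to e_{gs}$ in mean and in
probability.

(b) For every $\varepsilon>0$ there is $c>0$ such that, for large $N$,
\begin{equation}
\PP\Big[\min_g\ln Z(G,g)\le N(\phi-\varepsilon)\Big]\le N^{-cN},\qquad
\PP\Big[\max_g\min_\sigma H\ge N(e_{gs}+\varepsilon)\Big]\le N^{-cN}.
\label{eq:main}
\end{equation}
\end{theorem}

The proof is a cavity argument in the spirit of~\cite{ASS}, applied to an
arbitrary family of instances that is not too rare. In most members of the
family we find $n$ vertices whose neighborhoods can be shuffled without a
visible effect on the Gibbs measure. We remove them and join their
neighbors to one another. A smoothed version of $\ln Z$ then drops by at
least about $n\phi$, and the family becomes only slightly rarer. If $\ln Z$
was too small at the start, repeating this step leads to a contradiction.

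We begin with interpolation for prescribed degrees, which is due in
substance to~\cite{FL,BGT}. For probability vectors $\mu_1,\dots,\mu_p$ on
$\Omega^k$ and independent $s_j\sim\mu_j$, let
\[
W_k(\mu_1,\dots,\mu_p)=\E\prod_{r=1}^kW(s_1^r,\dots,s_p^r),\qquad
W_k(\mu)=W_k(\mu,\dots,\mu),
\]
and extend the first expression multilinearly. By (\ref{eq:convex}) it is a
positive combination of products $\prod_j\mathcal L(\mu_j)$. Here the
$\mathcal L$ are linear forms, nonnegative on probability vectors if $p$ is
odd. Therefore
\begin{equation}
W_k(\mu_1,\dots,\mu_p)\le\frac1p\sum_jW_k(\mu_j),
\label{eq:amgm}
\end{equation}
and $W_k(\mu)$ is convex. Equality in its midpoint convexity at $\mu,\mu'$
forces $\mathcal L(\mu)=\mathcal L(\mu')$ for all these forms.

Take a base system, by which we mean finitely many spins with an arbitrary
positive weight function. Attach to it a fixed number of disjoint classes
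of twisted half-edges, each of size $n$. A \emph{kind} of hyperedge is
specified by $b\in[0,2\beta]$, classes $i_1,\dots,i_p$ and elements
$\gamma_1,\dots,\gamma_p\in\Gamma$. Such a hyperedge uses a half-edge $x_j$
from class $i_j$ for each $j$, and multiplies the weight by
$\exp\{-bW(\gamma_1\sigma[x_1],\dots,\gamma_p\sigma[x_p])\}$. A
\emph{plan} is a finitely supported measure $\lambda$ on kinds with
$\int\#\{j:i_j=i\}\,d\lambda=1$ for every class $i$.

To carry out a plan, draw kinds from a Poisson process of intensity
$(n-n^{3/4})\lambda$ and place the hyperedges uniformly on distinct
half-edges. If a class is overdrawn, add nothing. Let $\Psi(\lambda)$ be the
resulting expected log partition function, and put
\[
\Theta_k(\lambda,\mu)=\int(1-e^{-b})^k\,
W_k(\gamma_1\mu_{i_1},\dots,\gamma_p\mu_{i_p})\,d\lambda ,
\]
where $\mu=(\mu_i)$ assigns a probability vector on $\Omega^k$ to each class.

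\begin{lemma}\label{lem:interp}
For two fixed plans, uniformly in the base system,
\[
\Psi(\lambda)\ge\Psi(\lambda')-n\sum_{k\ge1}\frac1k\max_\mu
\big(\Theta_k(\lambda,\mu)-\Theta_k(\lambda',\mu)\big)_+-o(n).
\]
\end{lemma}

\begin{proof}
Along the segment from $\lambda'$ to $\lambda$, the derivative of $\Psi$ is
the expected effect of one extra hyperedge, integrated against
$(n-n^{3/4})(\lambda-\lambda')$. Except with probability
$O(e^{-c\sqrt n})$, each class has at least $n^{3/4}/2$ unused half-edges.
We may then sample them with replacement, at a cost $O(n^{-3/4})$. Since
$W\in\{0,1\}$, the effect of the extra hyperedge is
$-\sum_kk^{-1}(1-e^{-b})^k\langle W\rangle^k$, where $\langle\cdot\rangle$
is the Gibbs average. Averaged over the half-edges, $\langle W\rangle^k$
becomes $\langle W_k(\gamma_1\mu_{i_1},\dots,\gamma_p\mu_{i_p})\rangle$,
with $\mu_i$ the empirical law of $k$ replicas on the unused half-edges of
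class $i$. Integrate along the segment.
\end{proof}

We shall often use the following remark, which we call \emph{rounding}.
Suppose that two procedures both place hyperedges uniformly given the number
of each kind, and that these numbers can be coupled to differ by $o(n)$ in
mean. Then the two systems can be coupled to share all but $o(n)$
hyperedges in mean, so their values of $\E\ln Z$ differ by $o(n)$.

The removed vertices will form a \emph{layered} model, in which the
half-edges $(v,a)$ with the same $a$ are joined only to one another. We
must show that this restriction costs nothing. Take $n$ independent spins
with weight $e^{-\beta h}$ and untwisted half-edges, and let the $d$ layers
be the classes. A label is a pair
$\ell=(a,\gamma)\in\Lambda=\mathbb Z_d\times\Gamma$. A \emph{pure} hyperedge
gives one uniform label to all its $p$ positions, and a \emph{mixed} one
gives them independent uniform labels. Let $n\psi_n(\rho)$ be the value of
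$\Psi$ for the plan of mass $d/p$ with a fraction $\rho$ of pure hyperedges
and $1-\rho$ of mixed ones. Define
\[
\psi(\rho)=\limsup_n\psi_n(\rho),\qquad \phi=\psi(1).
\]
By the invariance of $W$, $\psi_n(1)$ does not depend on $\Gamma$. By
rounding, $\psi_N(0)=N^{-1}\E\ln Z(G,g)+o(1)$ for uniform twists. Rounding
also shows that deleting fewer than $p$ vertices changes $\psi_n$ by $o(1)$,
so the upper limit may be taken along multiples of $p$.

The next lemma goes against the direction that convexity gives directly.
Its proof doubles the system. A comparison between sizes $n$ and $2n$ is
also used in~\cite{AL}, to relate maximum cuts and maximum bisections.

\begin{lemma}\label{lem:layers}
$\psi(0)\le\phi$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:interp} shows that $\psi$ is Lipschitz. It is therefore
enough to find, for each $\rho\in(0,1)$, a constant $c>0$ such that
$\psi(\rho+c\eta)\ge\psi(\rho)-o(\eta)$ as $\eta\downarrow0$.

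Take two halves of $n$ vertices each, hence $2d$ classes. Let $\lambda_0$
be the following plan of mass $2d/p$. A fraction $\rho$ of the hyperedges
are pure and lie inside a uniformly chosen half. The others are mixed, and
their positions choose their halves independently. Convexity of $W_k$ and
Lemma~\ref{lem:interp} compare this with two separate halves:
$\Psi(\lambda_0)\ge2n\psi_n(\rho)-o(n)$.

Consider a mixed hyperedge whose first $p-1$ positions are in the first half
with a common label $\ell$, and whose last position is in the second half
with label $\ell'$. For it set $\chi=\one_{\ell=\ell'}-1/|\Lambda|$, and for
all other hyperedges set $\chi=0$. Let $\lambda_\eta$ be $\lambda_0$ with
inverse temperatures $b=\beta(1+\eta\chi)$.

Shifting the layers of the second half cyclically, and applying an element
of $\Gamma$ to all its spins, translates its labels. This preserves the law
of the hyperedges. Hence $\Psi(\lambda_\eta)$ is unchanged if $\ell'$ is
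replaced by a fixed translate in the definition of $\chi$. These translates
of $\chi$ average to zero, and $\ln Z$ is convex in the inverse temperatures
of the hyperedges. Thus $\Psi(\lambda_\eta)\ge\Psi(\lambda_0)$.

Finally, let $\lambda'$ have $b=\beta$ and a fraction $\rho+c\eta$ of pure
hyperedges, with every position choosing its half independently. By rounding,
$\Psi(\lambda')=2n\psi_{2n}(\rho+c\eta)+o(n)$. For $\ell=(a,\gamma)$ write
$\mu_\ell=\gamma\mu_a$ in the first half and $\mu'_\ell$ for its analogue in
the second, and put $\hat\mu_\ell=(\mu_\ell+\mu'_\ell)/2$. Let $\av$ denote
the average over $\ell$, and let $\theta=1-e^{-\beta}$. Expanding in $\eta$
gives
\[
\frac p{2d}\big[\Theta_k(\lambda_\eta,\cdot)-\Theta_k(\lambda',\cdot)\big]
=\theta^k(\rho\mathcal D_k+\eta\mathcal E_k)
+O\big(\eta^2k^2(1-e^{-2\beta})^k\big),
\]
where
\begin{align*}
\mathcal D_k&=\av\big[\tfrac12W_k(\mu_\ell)+\tfrac12W_k(\mu'_\ell)
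-W_k(\hat\mu_\ell)\big]\ge0,\\
\mathcal E_k&=c_0k\av W_k(\mu_\ell,\dots,\mu_\ell,\mu'_\ell-\av\mu')
-c\,\big[\av W_k(\hat\mu_\ell)-W_k(\av\hat\mu)\big]
\end{align*}
and $c_0=(1-\rho)\beta e^{-\beta}\theta^{-1}2^{-p}|\Lambda|^{1-p}$. Choose
$c=c_0/p$.

If $\mathcal D_k=0$, all the forms $\mathcal L$ agree on $\mu_\ell$ and
$\mu'_\ell$, so we may replace $\mu'$ and $\hat\mu$ by $\mu$ in
$\mathcal E_k$. Convexity gives
\[
p\av W_k(\mu_\ell,\dots,\mu_\ell,\mu_\ell-\av\mu)
\ge\av W_k(\mu_\ell)-W_k(\av\mu)\ge0,
\]
so in this case $\mathcal E_k\ge0$. By compactness, the maximum of
$(-\rho\mathcal D_k-\eta\mathcal E_k)_+$ is $o(\eta)$ for each $k$. It is
also $O(k\eta)$ uniformly in $k$. Dominated convergence and
Lemma~\ref{lem:interp} now give
$\Psi(\lambda')\ge\Psi(\lambda_\eta)-n\,o(\eta)-o(n)$. Combine the three
inequalities and let $n\to\infty$.
\end{proof}

We come to the main step, the choice of the vertices to remove. The
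\emph{legs} of a vertex $v$ are the $m=d(p-1)$ half-edges $G^i(v,a)$, with
$a\in[d]$ and $1\le i<p$. We index them by $j=(a,i)$. A vertex $v\in D$ is
\emph{clean in} $D$ if none of its legs belongs to a vertex of $D$. Write
$g_v=(g_{(v,a)})_{a\in[d]}$. A tuple $T=(v_1,\dots,v_n)$ is
\emph{admissible} if its vertices are distinct, are clean in $T$, and have
a common value $g_T$ of $g_v$.

For $E\subset[N]$, let $G-E$ be the system obtained by deleting all
hyperedges that meet $E$ and keeping all spins. We say that $E$ is
\emph{erased}. Given a random admissible $T$, let $E$ contain each vertex
with probability $t$, independently of the other vertices and of $T$. Draw
$k$ independent Gibbs samples from $G-(E\cup T)$. Their twisted values on the
legs of $T$ form an $n\times m$ array $X$ with entries in $A=\Omega^k$. A
\emph{shuffle} permutes each column of the array separately.

\begin{lemma}\label{lem:shuffle}
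Given $n,k$, $t\in(0,1/2)$ and $\zeta>0$, there are $K,c>0$ such that the
following holds for all large $N$, all $1\le C\le c\ln N$ and all twists $g$.
Outside a set of hypergraphs of probability at most $e^{-2CN}$, there is a
random admissible $T$ such that
\begin{equation}
\max_{T_0}\PP(T=T_0)\le e^{KC}N^{-n}
\label{eq:spread}
\end{equation}
and the law of $(g_T,X)$ is within $\zeta$, in total variation, of a
shuffle-invariant law.
\end{lemma}

The exponent in (\ref{eq:spread}) is linear in $C$, and this is what will
allow a number of iterations proportional to $N$. We choose $T$ among
vertices whose legs look alike in $O(C)$ auxiliary samples. Conditioning on
samples to remove correlations is the idea of the pinning lemma~\cite{PIN}.
The difficulty here is that the auxiliary samples must share a common erased
set, whereas $X$ uses a fresh one. The third step of the proof overcomes this.

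Besides the method of types and the inequalities of Pinsker and
Hoeffding~\cite{CT}, we use two classical facts. If $\PP$ is a product
measure on $N$ finite coordinates, then $\PP(\cdot\,|B)$ and $\PP$ have a
coupling with mean Hamming distance at most
$\sqrt{(N/2)\ln(1/\PP(B))}$~\cite{MARTON}. If $(Y_v,Y'_v)$ are independent
pairs of binary variables with correlations at most $\varrho$ in absolute
value, then
$\mathrm{Var}\,\E[f(Y)|Y']\le\varrho^2\,\mathrm{Var}f(Y)$ for every
$f$~\cite{WIT}.

\begin{proof}
Fix a small $\alpha>0$. Constants in $O(\alpha)$ depend only on the model,
$d$, $n$ and $k$. All $o(1)$ terms are uniform in $G$, $g$ and $C$. Put
\[
r=\lceil\alpha^{-4}\rceil,\qquad \kappa=N^{-1/10},\qquad
L=\Big\lceil\frac{32rC}{t\alpha^2}\Big\rceil,\qquad
M=|\Gamma|^d|A|^{mL}.
\]
Define $\delta$ by $(1-\kappa)(1-\delta)^r=1-t$. For large $N$ we have
$t/(2r)\le\delta\le1/r$. Take $c$ so small that $M^n\le N^{1/50}$.

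Call $v$ a loop vertex if it is not clean in $\{v\}$. If there are more than
$\alpha N$ of these, then $i=\lfloor\alpha N/p\rfloor$ distinct hyperedges
each contain a pair of half-edges of one vertex. There are at most $2^{d^2N}$
choices of the pairs. Exposing the hyperedges one at a time shows that each
choice has probability at most $(p/N)^i$. For small $c$ the total is at most
$e^{-3CN}$, and we discard these hypergraphs.

A \emph{probe} is a pair $\omega=(E,\xi)$ made of an erased set and a seed
$\xi\in[2|A|]^N$. We regard it as a vector with one coordinate per vertex.
For each possible system $G-E$, fix a map from seeds to $A^N$ that sends the
uniform law to within $2^{-N}$ of the law of $k$ Gibbs samples. Let
$X_\omega(v)\in A^m$ be the twisted values of this output on the legs of $v$.
A sequence of probes $\omega_1,\dots,\omega_L$ defines the \emph{types}
\[
\tau_l(v)=\big(g_v,X_{\omega_1}(v),\dots,X_{\omega_{l-1}}(v)\big),
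\qquad 1\le l\le L .
\]
For a joint law $Q$ of a type and a vector in $A^m$, let
\[
\Delta(Q)=\sum_\tau\Big\|Q(\tau,\cdot)-Q(\tau)\bigotimes_{j}Q_j(\cdot\,|\tau)
\Big\|_1\le2 ,
\]
where $Q_j$ is the marginal of the $j$-th entry. The function $\Delta$ is
$2m$-Lipschitz in $\ell^1$, whatever the number of types. Indeed, on positive
measures the map $q\mapsto\|q\|_1^{1-m}\bigotimes_jq_j$ has derivative of norm
at most $2m-1$. We write $\Delta(S;\tau,\omega)$ when $Q$ is the empirical law
of $(\tau(v),X_\omega(v))$ over $v\in S$.

\emph{Step 1: counting.} Fix a set $D$ and probes $\omega_1,\dots,\omega_L$
that all erase $D$. Let $D^\circ$ be the set of vertices clean in $D$. We
claim that, for random $G$,
\begin{equation}
\PP\Big[|D^\circ|\sum_{l}\Delta(D^\circ;\tau_l,\omega_l)^2>8CN\Big]
\le(dN+1)^{2M}e^{-4CN}.
\label{eq:count}
\end{equation}
Condition on $D^\circ$ and on all hyperedges not meeting it. This determines
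the outputs of the probes, so each half-edge has a known color in $A^L$. It
also determines the set of legs of $D^\circ$, and these are assigned to
$D^\circ\times[m]$ by a uniform bijection.

Let $R$ be the empirical law of the colors of these legs. The assigned colors
are distributed as independent samples from $R$, conditioned to have
empirical law exactly $R$. The conditioning event has probability at least
$(dN+1)^{-M}$. Let $Q$ be the empirical law over $D^\circ$ of $g_v$ together
with the $m$ colors, and let $Q_0$ be its first marginal. There are at most
$(N+1)^M$ possible values of $Q$. Before conditioning, each has probability
at most $\exp\{-|D^\circ|\,\mathrm{KL}(Q\|Q_0\otimes R^{\otimes m})\}$.

Under $Q_0\otimes R^{\otimes m}$ the entries of $X_{\omega_l}$ are independent
given $\tau_l$. Among product laws, the product of the marginals minimizes
relative entropy. The chain rule and Pinsker's inequality therefore give
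\[
\mathrm{KL}(Q\|Q_0\otimes R^{\otimes m})\ge\tfrac12\sum_l
\Delta(D^\circ;\tau_l,\omega_l)^2 ,
\]
which proves (\ref{eq:count}).

\emph{Step 2: passing to a small test set.} Let $S$ and $D$ be independent
Bernoulli subsets of $[N]$ of densities $\kappa$ and $\delta$, and let
$D_0=S\cup D$. Given these sets, draw independent probes
$\omega_1^0,\dots,\omega_L^0$ with uniform seeds. Each erases $D_0$, and
erases every other vertex independently with probability
$1-(1-\delta)^{r-1}$. None of these data depend on $G$. Call a sequence
$(\omega_l)$ \emph{nearby} if each $\omega_l$ differs from $\omega_l^0$ in at
most $N^{0.6}$ coordinates. There are at most $e^{N^{0.7}}$ nearby sequences.

For a nearby sequence, let $D'$ be the part of $D_0$ erased by all its probes.
Then $|D_0\setminus D'|\le LN^{0.6}=o(N)$. By a union bound, the event in
(\ref{eq:count}), with $D'$ in place of $D$, occurs for some nearby sequence
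with probability at most $e^{-3CN}$. Discard the hypergraphs for which its
conditional probability exceeds $1/N$. In total we have discarded probability
at most $(N+1)e^{-3CN}\le e^{-2CN}$. From now on $G$ is fixed and has not been
discarded.

By Chebyshev's inequality, with probability $1-o(1)$ we have
$|D_0|=(\delta+o(1))N$, and a fraction at most $\alpha+m\delta+o(1)$ of $D_0$
is not clean in $D_0$. Then $|D'^\circ|\ge(1-O(\alpha))|D_0|\ge\delta N/2$ for
every nearby sequence. Cauchy--Schwarz gives
\[
\frac1L\sum_l\Delta(D'^\circ;\tau_l,\omega_l)\le\sqrt{\frac{16C}{L\delta}}
\le\alpha .
\]
Since $\Delta$ is Lipschitz, the same average is $O(\alpha)$ on $D_0$.

Given $D_0$, the probes $\omega^0_l$ and $|S|$, the set $S$ is uniform in
$D_0$. For a fixed coloring with at most $M$ colors, the empirical laws on $S$
and $D_0$ are more than $\alpha$ apart in $\ell^1$ with probability at most
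$2^Me^{-\alpha^2|S|/2}$. With probability $1-o(1)$ we have
$|S|\ge N^{0.9}/2$, so this bound can be summed over nearby sequences. We
conclude that, with probability $1-o(1)$,
\begin{equation}
\frac1L\sum_l\Delta(S;\tau_l,\omega_l)=O(\alpha)
\qquad\text{for every nearby sequence.}
\label{eq:nearby}
\end{equation}
We ignore from here on the negligible event that $S$ is empty.

\emph{Step 3: removing the dependence on $D$.} Condition on $S$. Let
$D_1,\dots,D_r$ be independent copies of $D$. Let $\omega^0$ have erased set
$S\cup D_1\cup\dots\cup D_r$ and a uniform seed. Its law $\PP_S$ is a product
measure.

Consider the Hilbert space of functions from $S$ to $\mathbb R^{A^m}$, with
the uniform probability on $S$. Let $u(\omega)$ be the unit vector that sends
$v$ to the basis vector indexed by $X_\omega(v)$. The operator
$\E_S[u\otimes u]$ has trace one. Its spectral projection $\Pi$ on the
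eigenvalues larger than $\kappa$ thus has rank at most $1/\kappa$, and
\begin{equation}
\E_S\big((1-\Pi)u,z\big)^2\le\kappa\|z\|^2\qquad\text{for every fixed }z .
\label{eq:null}
\end{equation}
Partition the unit ball of the range of $\Pi$ into at most
$(5/\alpha)^{1/\kappa}$ cells of diameter at most $\alpha$. The \emph{cell of}
$\omega$ is the one containing $\Pi u(\omega)$.

For each cell of positive probability, fix a coupling as in~\cite{MARTON}
between $\PP_S$ and $\PP_S$ conditioned on that cell. Draw
$\omega^*\sim\PP_S$ independently of everything else. Use the coupling for the
cell of $\omega^*$ to turn $\omega^0$ into a probe $\omega$. Then
$\omega\sim\PP_S$, and $\omega$ has the same cell as $\omega^*$. By Jensen's
inequality, its mean distance from $\omega^0$ is at most
$\sqrt{N\ln(5/\alpha)/(2\kappa)}$, which is of order $N^{0.55}$.

Given $(S,D)$, draw $L$ independent triples
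$(\omega_l^0,\omega_l,\omega_l^*)$ from the law of
$(\omega^0,\omega,\omega^*)$ conditioned on $D_1=D$. The $\omega_l^0$ are
distributed as in Step 2, and $(\omega_l)$ is nearby with probability
$1-o(1)$. By (\ref{eq:nearby}) we can fix $l$ such that
$\E\Delta(S;\tau_l,\omega_l)=O(\alpha)$, where the expectation includes $S$.
We drop the index $l$.

Given $(S,D)$, the type function $\tau$ is independent of the $l$-th triple.
We may therefore realize this triple from $D_1=D,D_2,\dots,D_r$ as above, and
generate type functions $\tau^1=\tau,\tau^2,\dots,\tau^r$ from
$D_1,\dots,D_r$ by the same rule, with independent randomness. Given $S$,
three properties hold. The $\tau^i$ are independent and identically
distributed. The pairs $(\tau^i,\omega)$ all have the same law. The probe
$\omega^*$ is independent of $\tau$.

Let $P_i$ be the orthogonal projection on functions of $\tau^i$. Its rank is
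at most $M$. Put $y=(1-\Pi)u(\omega)$. We claim that, given $S$,
\begin{equation}
\E\|P_1y\|\le r^{-1/4}+o(1).
\label{eq:orth}
\end{equation}
Let $U$ be the spectral projection of $\bar P=\E P_1$ on the eigenvalues
larger than $\sqrt\kappa$. Its rank is at most $M/\sqrt\kappa$, so
(\ref{eq:null}) gives $\E\|Uy\|^2\le M\sqrt\kappa=o(1)$. For $i\ne j$,
independence gives
\[
\E\|P_i(1-U)P_j\|_{\rm HS}^2=\mathrm{Tr}\big[(\bar P(1-U))^2\big]
\le M\sqrt\kappa=o(1).
\]
The vector $y'=(1-U)y$ has norm at most one, and hence
\[
\frac1r\sum_i\|P_iy'\|^2=\Big(y',\frac1r\sum_i(1-U)P_iy'\Big)
\le\Big(\frac1r+\frac1{r^2}\sum_{i\ne j}\|P_i(1-U)P_j\|\Big)^{1/2}.
\]
Since $\E\|P_iy\|$ does not depend on $i$, this proves (\ref{eq:orth}).

By (\ref{eq:null}) and independence,
$\E\|P_1(1-\Pi)u(\omega^*)\|^2\le M\kappa$. Also
$\|\Pi u(\omega)-\Pi u(\omega^*)\|\le\alpha$. With (\ref{eq:orth}) this gives
$\E\|P_1(u(\omega)-u(\omega^*))\|\le2\alpha+o(1)$. The $\ell^1$ distance
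between the empirical laws of $(\tau,X_\omega)$ and $(\tau,X_{\omega^*})$ on
$S$ is at most $|A|^{m/2}$ times this norm. Therefore
\begin{equation}
\E\Delta(S;\tau,\omega^*)=O(\alpha).
\label{eq:fresh}
\end{equation}

\emph{Step 4: choosing $T$.} Pick a type class of $S$ with probability
proportional to its size, and draw $v_1,\dots,v_n$ independently and uniformly
from it. Given $S$, $\tau$, $\omega^*$ and the class, the value $g_T$ is fixed
and the rows $X_{\omega^*}(v_i)$ are independent with a common law. Replacing
this law by the product of its marginals makes the array shuffle-invariant.
By (\ref{eq:fresh}), the replacement costs $O(\alpha)$ in total variation.

Let $\mathcal A$ be the event that $|S|\ge\kappa N/2$, that the class has at
least $\alpha|S|/M$ elements, and that $T$ is admissible. Smaller classes have
total probability at most $\alpha$. Each $v_i$ is marginally uniform on $[N]$,
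so it is a loop vertex with probability at most $\alpha$. In a large class,
two of the $v_i$ are equal or adjacent with probability $o(1)$. Thus
$\PP(\mathcal A)=1-O(\alpha)$. With $B=(2M/\alpha)^n$, we have
\[
w(T_0,S):=\PP(T=T_0,\mathcal A\,|\,S)\le B(\kappa N)^{-n}\one_{T_0\subset S},
\qquad\text{so}\qquad \PP(T=T_0,\mathcal A)\le BN^{-n}.
\]

It remains to check that the erased set $E^*$ of $\omega^*$ has almost the
required law. Given $S$, it is independent of $(T,\mathcal A)$. Fix an
admissible $T_0$ and condition on $T_0\subset S$, an event of probability
$\kappa^n$. Then $E^*$ is the union of $T_0$ and a Bernoulli set of density
$t$. Outside $T_0$ the pairs $(\one_{v\in S},\one_{v\in E^*})$ are independent,
with correlation at most $\sqrt{\kappa/t}$. Under this conditioning,
\cite{WIT} gives
\[
\E\big|\E[w(T_0,S)|E^*]-\E w(T_0,S)\big|\le\sqrt{\kappa/t}\;B(\kappa N)^{-n}.
\]
Multiply by $\kappa^n$ and sum over $T_0$. On $\mathcal A$ we may thus replace
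$E^*$ by $E\cup T$, with $E$ independent of $T$, at a cost
$B\sqrt{\kappa/t}=o(1)$ in total variation. The seed of $\omega^*$ is
independent and uniform, so using exact Gibbs samples costs a further $2^{-N}$.

Finally, condition $T$ on $\mathcal A$. Since $L$ is at most a constant times
$C$, we have $2B\le e^{KC}$ for a suitable $K$, which gives (\ref{eq:spread}).
The total error is $O(\alpha)+o(1)$, and this is below $\zeta$ for small
$\alpha$.
\end{proof}

We can now remove the chosen vertices. Let $p$ divide $n$ and let $T$ be
admissible. Delete the vertices of $T$ and their hyperedges. For each leg
index $j$, join the $j$-th legs of $v_1,\dots,v_p$ into a new hyperedge, then
those of $v_{p+1},\dots,v_{2p}$, and so on. Keep the twists of the remaining
half-edges and relabel the remaining vertices in order. The result is a
regular instance $G/T$ on $N-n$ vertices. The comparison below, between mixed
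hyperedges and hyperedges inside single classes, is analogous to the one used
for balanced multi-species models in~\cite{BS}.

We follow the smoothed quantity
\begin{equation}
F(G)=\E_E\ln Z(G-E),\qquad |F(G)-\ln Z(G)|\le\beta dtN,
\label{eq:smooth}
\end{equation}
where $E$ is a Bernoulli set of density $t$ and the twists are understood.

\begin{lemma}\label{lem:step}
For every $\varepsilon>0$ there are a multiple $n$ of $p$, an integer $k$,
$t\in(0,\min(\varepsilon,1/2))$ and $\zeta>0$ such that every $T$ supplied by
Lemma~\ref{lem:shuffle} satisfies
$\E[F(G)-F(G/T)]\ge n(\phi-\varepsilon)$.
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ be the Gibbs average of $G-(E\cup T)$. Let $V$ be
the Boltzmann weight of the vertices of $T$ and their hyperedges, summed over
the spins of $T$. Let $V'$ be the Boltzmann weight of the new hyperedges. Both
are functions of $g_T$ and of the array of twisted leg spins. Each of these
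old and new hyperedges meets $E$ with probability at most $pt$. Hence
\[
F(G)-F(G/T)=\E_E\big[\ln\langle V\rangle-\ln\langle V'\rangle\big]+O(tn).
\]

The values of $V$ and $V'$ lie in a compact subinterval of $(0,\infty)$ that
does not depend on $N$. Approximate the logarithm there, within $1$, by a
polynomial, and let $k$ be its degree. Then $\E\ln\langle V\rangle$ is within
$1$ of the mean of a fixed bounded function of $(g_T,X)$, and the same holds
for $V'$. Let $\tilde V,\tilde V'$ be $V,V'$ evaluated after a uniform shuffle
of the legs. If $\zeta$ is small enough in terms of $n$ and $k$, then
\[
\E\big[\ln\langle V\rangle-\ln\langle V'\rangle\big]\ge
\E\big[\ln\langle\tilde V\rangle-\ln\langle\tilde V'\rangle\big]-5 .
\]

Now fix $E$ and $T$, and take $G-(E\cup T)$ as the base system. The classes are
the $d$ layers of $T$ and the $m$ columns of legs. Up to rounding, $\tilde V$
comes from the plan that gives mass one, for each $a$, to the kind joining
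layer $a$ to the columns $(a,1),\dots,(a,p-1)$. Compare it with the plan that
gives mass $1/p$, for each class, to the kind lying inside that class.

Under the second plan $T$ is disconnected from the rest. The twist is constant
on each layer of $T$, so $T$ contributes $n\psi_n(1)+o(n)$. The rest of the
system receives the factor $\tilde V'$, again up to rounding. By
(\ref{eq:amgm}) and Lemma~\ref{lem:interp},
\[
\E\ln\langle\tilde V\rangle\ge\E\ln\langle\tilde V'\rangle+n\psi_n(1)-o(n),
\]
uniformly in $N$, $G$, $E$ and $T$. Choose $t$ small, then a large $n$ with
$\psi_n(1)$ close to $\phi$, then $k$ and $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon\in(0,1)$. Take the parameters of Lemma~\ref{lem:step} and
the corresponding $K,c$ of Lemma~\ref{lem:shuffle}. Let $q_N(y)$ be the
probability that $F\le y$ for a uniform pair $(G,g)$. We claim that there is
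$K'$ such that, for large $N$ and $1\le C\le c\ln N$,
\begin{equation}
q_N(y)\ge e^{-CN}\quad\Longrightarrow\quad
q_{N-n}\big(y-n(\phi-2\varepsilon)\big)\ge e^{-C(N+K')}.
\label{eq:descent}
\end{equation}

Indeed, Lemma~\ref{lem:shuffle} applies to at least half of the instances with
$F\le y$. The difference $F(G)-F(G/T)$ is bounded by a constant times $n$. By
Lemma~\ref{lem:step}, it is therefore at least $n(\phi-2\varepsilon)$ with
probability bounded away from zero. By (\ref{eq:spread}), each of these
instances has at least $c_1e^{-KC}N^n$ tuples $T$ with this property, where
$c_1>0$ is a constant.

The triple $(G,g,T)$ can be recovered from $G/T$ by specifying the labels and
twists of $T$ and one half-edge in each of the $nm/p$ new hyperedges. Each
instance on $N-n$ vertices thus arises at most
$N^n|\Gamma|^{nd}(dN)^{nm/p}$ times. The total number of instances is
\[
I_N=|\Gamma|^{dN}\frac{(dN)!}{p^{dN/p}\,(dN/p)!},
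\qquad\text{and}\qquad \frac{I_N}{I_{N-n}}\ge c_2N^{nm/p}
\]
for a constant $c_2>0$. The powers of $N$ cancel, and (\ref{eq:descent})
follows.

Let $b_0=\ln|\Omega|+\beta(d+\max|h|)$, so that $|F|\le b_0N$ and
$|\phi|\le b_0$. Suppose that $q_N(y)\ge N^{-c_3N}$ for
$y=N(\phi-(2b_0+3)\varepsilon)$. Apply (\ref{eq:descent}) repeatedly, starting
with $C=c_3\ln N$, until the size first reaches a value $N'\le\varepsilon N$.
A step at size $N_1$ multiplies $C$ by $(N_1+K')/(N_1-n)$. The product of
these factors is bounded independently of $N$. Hence, if $c_3$ is small, the
condition $1\le C\le c\ln N_1$ holds throughout. We obtain an instance on $N'$
vertices with
\[
F\le y-(N-N')(\phi-2\varepsilon)\le-(b_0+1)\varepsilon N<-b_0N',
\]
which is impossible. So $q_N(y)<N^{-c_3N}$.

The probability that $G$ has some twist with $F\le y$ is at most
$|\Gamma|^{dN}q_N(y)$. Using (\ref{eq:smooth}) and rescaling $\varepsilon$, we
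get the first bound in (\ref{eq:main}).

This bound implies $\liminf N^{-1}\E\ln Z\ge\phi$ for any twists.
Lemma~\ref{lem:layers} gives $\limsup N^{-1}\E\ln Z\le\phi$ for uniform twists.
Applied with the trivial group, it gives the same for trivial twists. The
variable $N^{-1}\ln Z$ is bounded, its mean tends to $\phi$, and it falls
below $\phi-\varepsilon$ with vanishing probability. It therefore converges to
$\phi$ in mean and in probability. The statements on the ground state, with
$e_{gs}=-\lim_{\beta\to\infty}\phi(\beta)/\beta$, follow from
$0\le\ln Z+\beta\min H\le N\ln|\Omega|$ on taking $\beta$ large.
\end{proof}

We turn to the consequences, starting with the question raised at the outset.
The code generated by $G$ is
\[
\mathcal C(G)=\Big\{\Big(\sum_{(v,a)\in e}z_v\Big)_{e\in G}:
z\in\mathbb F_2^N\Big\}\subset\mathbb F_2^{dN/p}.
\]
In the $p$-spin model with $J_e=(-1)^{w_e}$, the minimum of $H$ is the Hamming
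distance from the word $w$ to $\mathcal C(G)$. Theorem~\ref{thm:main} thus
gives the following.

\begin{corollary}
For even $p$ and fixed $d\ge2$, the covering radius of $\mathcal C(G)$ and the
mean distance from a uniform word to $\mathcal C(G)$ are both
$e_{gs}N+o(N)$ with high probability.
\end{corollary}

For $p=2$ the maximum frustration index of a random regular graph is therefore
attained, up to $o(N)$, by random signs and also by the antiferromagnet. The
agreement of these last two is the maximum cut part of a conjecture of
Zdeborov\'a and Boettcher~\cite{ZB}, obtained at large $d$ to order $\sqrt d$
in~\cite{DMS}. We make no claim about its minimum bisection part.

The next consequence uses the full speed $N\ln N$. It allows polynomially many
choices for each hyperedge.

\begin{corollary}
Fix a convex model, $d$, $\beta$ and $\varepsilon>0$. There is $c'>0$ with the
following property. Form a hypergraph by keeping each $p$-subset of $[N]$
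independently with probability $N^{c'-(p-1)}$. With high probability, every
spanning $d$-regular subhypergraph, with every choice of twists, satisfies
$\ln Z\ge N(\phi-\varepsilon)$ and $\min H\le N(e_{gs}+\varepsilon)$.
\end{corollary}

\begin{proof}
There are at most $(dN)^{dN(p-1)/p}$ configurations $G$. By (\ref{eq:main}), a
fraction at most $2N^{-cN}$ of them violate one of the two inequalities for
some twist. The expected number of violating subhypergraphs is thus at most
$2d^{dN}N^{(c'd/p-c)N}$. Take $c'<pc/d$.
\end{proof}

We finish with the replica prediction and the optimality of the speed. In the
next statement the twists are uniform.

\begin{theorem}
(a) For every convex model, if $0<\nu_N=o(\ln N)$, then
\begin{equation}
-\frac1{\nu_NN}\ln\E Z^{-\nu_N}\longrightarrow\phi .
\label{eq:neg}
\end{equation}

(b) For the $p$-spin model with even $p$, $d\ge2$ and $0<\beta<\infty$, there
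is $K_0$ such that, for each small $\varepsilon>0$ and all large $N$,
\[
N^{-K_0\varepsilon N}\le\PP[\ln Z\le N(\phi-\varepsilon)]\le
N^{-c(\varepsilon)N},
\]
with $c(\varepsilon)>0$. In particular, (\ref{eq:neg}) fails if
$\nu_N\ge2K_0\ln N$.
\end{theorem}

\begin{proof}
(a) By Jensen's inequality the left side of (\ref{eq:neg}) is at most
$N^{-1}\E\ln Z$. It is nonincreasing in $\nu_N$, so for the lower bound we may
assume $\nu_N\ge1$. Theorem~\ref{thm:main} gives
$\E Z^{-\nu_N}\le e^{-\nu_NN(\phi-\varepsilon)}+N^{-cN}e^{\nu_Nb_0N}$, and the
second term is eventually smaller than the first.

(b) Put $\phi_0=\ln2-\beta d/(2p)$ and $\phi_1=\ln\cosh(\beta/2)>0$. We first
show that $\phi\ge\phi_0+\phi_1/(p-1)$. Set aside the hyperedges with a
repeated vertex. The remaining hypergraph has $o(N)$ components in mean,
because it converges locally to an infinite tree. Grow each component from one
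vertex, repeatedly selecting a hyperedge that contains both reached and
unreached vertices. This selects at least $N/(p-1)-o(N)$ hyperedges in mean,
and their spin products are independent under the uniform measure on spins.

Write $e^{-\beta W}=e^{-\beta/2}\exp(\beta J_e\prod_{v\in e}\sigma_v/2)$. By
convexity, replacing the unselected $J_e$ by their mean zero cannot increase
$\E\ln Z$. After this replacement $\ln Z$ equals $N\phi_0$ plus $\phi_1$ for
each selected hyperedge, which proves the bound on $\phi$.

On the other hand, consider $p$ vertices joined by $d$ parallel hyperedges of
alternating signs. This component has $p^{-1}\ln Z\le\phi_0+\phi_1/p$, which is
at most $\phi-\phi_2$ with $\phi_2=\phi_1/(p(p-1))$. Prescribe
$j=\lceil2\varepsilon N/(p\phi_2)\rceil$ such components on fixed vertices.
This event has probability at least $(2dN)^{-djp}$, and conditionally on it the
rest of the instance is uniform. For $\varepsilon<\phi_2/4$,
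Theorem~\ref{thm:main}(a) then gives $\ln Z\le N(\phi-\varepsilon)$ with
conditional probability $1-o(1)$. This is the lower bound on the tail, and the
upper bound is (\ref{eq:main}). Finally, the lower bound shows that the left
side of (\ref{eq:neg}) is at most
$\phi-\varepsilon+K_0\varepsilon\ln N/\nu_N$.
\end{proof}

In conclusion, the equivalence of sites behind the factorized Ansatz has a
consequence that does not depend on the number of steps of replica symmetry
breaking. For convex models on random regular hypergraphs, no choice of signs
creates extensively more frustration than a random choice, and the exceptional
hypergraphs have probability at most $e^{-cN\ln N}$. Our argument does not
evaluate $\phi$, so it neither confirms nor refutes the one-step values
of~\cite{FLRZ}. It does not cover the $p$-spin model with odd $p$, where
(\ref{eq:amgm}) fails. It also leaves open the rate function at speed
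$N\ln N$, and in particular whether $c(\varepsilon)$ can be taken proportional
to $\varepsilon$.

\end{document}
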